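# A Counting Proof of the Reduction from Ordinal Ranking to Weighted Binary Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** ordinal ranking, cost-sensitive, reduction, regret, pigeonhole principle

## Abstract

Lin and Li (2012) proved that the cost and the regret of an ordinal ranker are bounded by the weighted error and the regret of the binary classifier from which it is built. We prove their theorem, with the same hypotheses and constants, by counting mistakes. A prediction that misses the true rank by $m$ requires at least $m$ binary mistakes on one side of that rank. For a convex cost, the $m$ lightest possible mistakes on that side add up to the cost of the prediction. The argument uses only nonnegative weights and removes the signed-sum calculation that makes up most of the original proof. It also determines the best per-example bound when the cost is not convex.

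## 1 Introduction

Ordinal ranking is the task of predicting a label on a finite ordered scale, such as the grade of an essay from 1 to 5. One way to predict the grade is to ask whether it exceeds 1, 2, 3 and 4, and to add one to the number of positive answers. Lin and Li (2012) assigned weights to these questions and proved that the weighted binary error bounds the ranking cost, and that the binary regret bounds the ranking regret. Their theorem holds when the answers are mutually consistent. It also holds for arbitrary answers when the cost is convex.

The original proof is elementary but computational. It expands the cost as a signed sum over all the questions and then rewrites that sum until the weighted error appears. We start from the mistakes instead. If an essay of grade 2 receives grade 4, then three answers were positive, and at most one of those was right. Hence at least two of the questions 2, 3 and 4 were answered wrongly. Under the squared cost these questions weigh 1, 3 and 5, so the mistakes weigh at least $1+3=(4-2)^2$. The general proof is the same count.

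Section 2 fixes the setting, and Section 3 discusses earlier proofs. Section 4 proves the per-example, cost, regret and equivalence theorems, numbered as in Lin and Li (2012), without relying on any earlier result. Section 5 applies the count to nonconvex costs, and Section 6 concludes.

## 2 Ordinal Ranking Setup

Fix $K\ge 2$. An *example* $(\mathbf x,y,\mathbf c)$ consists of an input $\mathbf x\in\mathcal X$, a true rank $y\in\{1,\dots,K\}$, and a cost vector $\mathbf c\in[0,\infty)^K$ with $\mathbf c[y]=0$. Predicting rank $\ell$ costs $\mathbf c[\ell]$. Two properties of cost vectors will be used.

- **V-shape.** The vector $\mathbf c$ is nonincreasing on $\{1,\dots,y\}$ and nondecreasing on $\{y,\dots,K\}$. As in Lin and Li (2012), this is a standing assumption.
- **Convexity.** The differences $\mathbf c[k+1]-\mathbf c[k]$ are nondecreasing in $k$. This is assumed only where stated.

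Examples are drawn from a distribution $\mathcal P$. A *ranker* is a function $r\colon\mathcal X\to\{1,\dots,K\}$, and its expected cost is

$$E(r)=\mathop{\mathbb E}_{(\mathbf x,y,\mathbf c)\sim\mathcal P}\mathbf c[r(\mathbf x)].$$

All functions are assumed measurable, and $[\![\cdot]\!]$ denotes the indicator of a statement.

## 3 Related Literature

**The reduction.** Frank and Hall (2001) used threshold questions for ordinal prediction. The weighted reduction and its cost bound are due to Li and Lin (2007). The regret bound and the equivalence theorem were developed by Lin (2008) and Lin and Li (2009, 2012).

All these guarantees rest on a bound for a single example, which Lin and Li (2012) prove in five steps:

1. Telescope from the predicted rank to $K$, obtaining signed differences and a boundary term $\mathbf c[K]$.
2. Identify the signs of those differences with the binary labels.
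3. Split the sum at $y$ and complement the indicators in one part.
4. Telescope a second time to cancel $\mathbf c[K]$.
5. For inconsistent answers, replace the first step by a rearrangement inequality for the signed differences.

Our proof telescopes directly from the true rank to the predicted rank and counts the mistakes, so steps 2–4 are not needed. We retain the fact behind step 5: any $m$ terms of a nondecreasing sequence sum to at least its first $m$ terms. We apply it to the weights of the mistakes themselves, which leaves nothing to convert afterward.

**Special cases.** Cao et al. (2020, supplementary Theorem 2) bound the cost of consistent answers, even without the V-shape, by noting that the mistakes lie exactly between the true and predicted ranks. We use the same observation for consistent answers. Their theorem covers neither inconsistent answers nor regret.

Counting mistakes is also familiar for the absolute cost, where all weights are equal. Pedregosa et al. (2017, Section 2) express the absolute error as the absolute difference between the numbers of mistakes on the two sides of the true rank. Chen et al. (2017) likewise control the unweighted rank error through the binary errors. Our contribution is the observation that a one-sided count already settles every convex cost. We know of no earlier proof of the full theorem along these lines. Table 1 compares the arguments.

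Table 1: arguments relating ranking cost to binary mistakes

| argument | consistent answers | inconsistent answers | method |
|---|---|---|---|
| Lin and Li (2012) | equality, V-shaped costs | convex costs | signed expansion, cancellation, rearrangement |
| Pedregosa et al. (2017, Section 2) | equality, absolute cost | not treated | difference of two counts |
| Cao et al. (2020) | inequality, general costs | not treated | telescoping between the two ranks |
| this paper | equality, V-shaped costs | convex costs | telescoping between the two ranks, one count |

## 4 Reduction Framework

We first recall the construction of Lin and Li (2012). For $1\le k\le K-1$, *question $k$* asks whether the rank exceeds $k$. The correct answer is yes for $k<y$ and no for $k\ge y$. The question has weight

$$w_k=\bigl|\mathbf c[k+1]-\mathbf c[k]\bigr|.$$

A binary classifier $g$ answers question $k$ with $g(\mathbf x,k)=+1$ (yes) or $-1$ (no). It defines the ranker

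$$r_g(\mathbf x)=1+\#\{k: g(\mathbf x,k)=+1\}.$$

The classifier is *rank-monotonic* if its answers are consistent, meaning that for each $\mathbf x$ every yes precedes every no.

On a given example, let $L(g)$ be the total weight of the questions that $g$ answers wrongly. In the notation of Lin and Li, the extended binary examples are

$$\mathbf X^{(k)}=(\mathbf x,k),\qquad Y^{(k)}=2[\![k<y]\!]-1,\qquad W^{(k)}=(K-1)w_k, \tag{1}$$

so that, by definition,

$$L(g)=\frac1{K-1}\sum_{k=1}^{K-1}W^{(k)}\,[\![Y^{(k)}\ne g(\mathbf X^{(k)})]\!]. \tag{2}$$

**Theorem 1 (Per-example cost bound).** *Fix an example $(\mathbf x,y,\mathbf c)$. If $g$ is rank-monotonic, then $\mathbf c[r_g(\mathbf x)]=L(g)$. If $\mathbf c$ is convex, then $\mathbf c[r_g(\mathbf x)]\le L(g)$ for every $g$.*

*Proof.* Let $\ell=r_g(\mathbf x)$, and suppose first that $\ell\ge y$. By the V-shape and $\mathbf c[y]=0$,

$$\mathbf c[\ell]=w_y+\dots+w_{\ell-1}.$$

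A rank-monotonic $g$ errs exactly on the questions $y,\dots,\ell-1$, which gives the equality. An arbitrary $g$ says yes $\ell-1$ times, at most $y-1$ of them correctly, so it makes at least $\ell-y$ mistakes on questions $k\ge y$. Convexity gives $w_y\le w_{y+1}\le\cdots$, so these mistakes weigh at least $w_y+\dots+w_{\ell-1}$.

The case $\ell<y$ is the mirror image. Here $\mathbf c[\ell]=w_{y-1}+\dots+w_\ell$, and a rank-monotonic $g$ errs exactly on these questions. An arbitrary $g$ says no $K-\ell$ times, at most $K-y$ of them correctly, so it makes at least $y-\ell$ mistakes on questions $k<y$. Convexity gives $w_{y-1}\le w_{y-2}\le\cdots$, so they weigh at least $\mathbf c[\ell]$. □

The remaining guarantees are short consequences of Theorem 1. The deductions follow Lin and Li (2009, 2012) and are included to make the proof complete.

### 4.1 Cost Bound of the Reduction Framework

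Let $\mathcal P_b$ be the distribution of the extended example (1) when $(\mathbf x,y,\mathbf c)\sim\mathcal P$ and $k$ is chosen independently and uniformly from $\{1,\dots,K-1\}$. By (2), the weighted binary error of $g$ is

$$E_b(g):=\mathop{\mathbb E}_{(\mathbf X,Y,W)\sim\mathcal P_b}W\,[\![Y\ne g(\mathbf X)]\!]=\mathop{\mathbb E}_{(\mathbf x,y,\mathbf c)\sim\mathcal P}L(g).$$

**Theorem 2 (Cost bound).** *If $g$ is rank-monotonic, or if all cost vectors drawn from $\mathcal P$ are convex, then $E(r_g)\le E_b(g)$. In the first case equality holds.*

*Proof.* Take expectations in Theorem 1. □

### 4.2 Regret Bound of the Reduction Framework

Given a ranker $r$, let $g_r$ answer yes exactly when $k<r(\mathbf x)$. This classifier is rank-monotonic and satisfies $r_{g_r}=r$. Theorem 2 therefore gives

$$E_b(g_r)=E(r). \tag{3}$$

Let $r_*$ minimize $E$ and let $g_*$ minimize $E_b$. Assume $E(r_*)<\infty$, so that regret is defined.

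**Theorem 3 (Regret bound).** *Under either hypothesis of Theorem 2,*

$$E(r_g)-E(r_*)\le E_b(g)-E_b(g_*).$$

*Proof.* We have $E(r_g)\le E_b(g)$ by Theorem 2, and $E(r_*)=E_b(g_{r_*})\ge E_b(g_*)$ by (3). Subtract. □

If the minima are not attained, the same proof applies to the infima, because (3) gives $\inf_r E(r)\ge\inf_g E_b(g)$.

### 4.3 Equivalence between Ordinal Ranking and Binary Classification

**Definition 1.** *A class of predictors is efficiently PAC-learnable if some algorithm meets the following guarantee on every distribution under consideration for which a member of the class has zero cost. Given independent examples, $\epsilon>0$ and $0<\delta<\frac12$, it runs in time polynomial in $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, it returns a member of the class whose expected cost is at most $\epsilon$.*

For rankers we consider distributions with V-shaped costs. For binary classifiers, cost means weighted error. The proof below works whether the binary distributions are arbitrary or are restricted to those of the form $\mathcal P_b$.

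**Theorem 4 (Equivalence).** *A class $\mathcal R$ of rankers is efficiently PAC-learnable if and only if $\mathcal G=\{g_r:r\in\mathcal R\}$ is.*

*Proof.* The map $r\mapsto g_r$ is a bijection from $\mathcal R$ to $\mathcal G$, with inverse $g\mapsto r_g$. It suffices to convert an example of either problem efficiently into an example of the other, in such a way that $r$ and $g_r$ have the same expected cost for every $r$. Such a conversion preserves both the existence of a zero-cost predictor and the learner's guarantee.

Given an ordinal example, choose $k$ uniformly and apply (1). The expected costs agree by (3).

Given a binary example $((\mathbf x,k),Y,W)$, set

$$\mathbf c[\ell]=W\,[\![\,Y\ne 2[\![k<\ell]\!]-1\,]\!],$$

with $y=K$ if $Y=+1$ and $y=1$ otherwise. This vector is monotone and vanishes at the endpoint $y$, so it is V-shaped. By construction, $\mathbf c[r(\mathbf x)]=W\,[\![Y\ne g_r(\mathbf x,k)]\!]$, and the expected costs agree again. □

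If costs and weights are required to lie in a fixed bounded range, rescale them and $\epsilon$ by the same constant after each conversion.

## 5 Application to Nonconvex Costs

The count in Theorem 1 does not depend on convexity, which serves only to identify the lightest questions. It therefore gives an exact result for every V-shaped cost. Put $\hat{\mathbf c}[y]=0$ and

$$\hat{\mathbf c}[\ell]=\begin{cases}\text{the sum of the $\ell-y$ smallest of } w_y,\dots,w_{K-1}, & \ell>y,\\ \text{the sum of the $y-\ell$ smallest of } w_1,\dots,w_{y-1}, & \ell<y.\end{cases}$$

**Theorem 5 (Least loss for a given rank).** *For every example and every rank $\ell$,*

$$\min\{L(g): r_g(\mathbf x)=\ell\}=\hat{\mathbf c}[\ell].$$

*Consequently, for $\rho>0$, the bound $\mathbf c[r_g(\mathbf x)]\le\rho L(g)$ holds for all $g$ if and only if $\mathbf c\le\rho\,\hat{\mathbf c}$ coordinatewise. For $\rho=1$, this happens if and only if $\mathbf c$ is convex.*

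*Proof.* As counted in Theorem 1, predicting $\ell$ requires at least $|\ell-y|$ mistakes on the side of $y$ that contains $\ell$. Thus $L(g)\ge\hat{\mathbf c}[\ell]$. A classifier that errs only on the $|\ell-y|$ lightest questions of that side predicts $\ell$ and attains this value. This proves the formula, and with it the criterion for $\rho$.

For $\rho=1$, convexity suffices by Theorem 1. Conversely, suppose that $\mathbf c\le\hat{\mathbf c}$. If $w_{k+1}<w_k$ for some $y\le k\le K-2$, then

$$\hat{\mathbf c}[k+1]\le \mathbf c[k+1]-w_k+w_{k+1}<\mathbf c[k+1],$$

a contradiction. Likewise, $w_{k-1}<w_k$ with $2\le k<y$ would give $\hat{\mathbf c}[k]\le\mathbf c[k]-w_k+w_{k-1}<\mathbf c[k]$. Hence the successive differences of $\mathbf c$, namely $-w_1,\dots,-w_{y-1},w_y,\dots,w_{K-1}$, are nondecreasing. □

For instance, take the classification cost $\mathbf c=(0,1,1)$ with $y=1$. The answers (no, yes) predict rank 2 at cost 1, while their only mistake has weight 0. For this cost, no constant $\rho$ can replace the assumption of rank-monotonicity.

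## 6 Conclusion

The cost and regret bounds of Lin and Li follow from one count: missing the true rank by $m$ takes at least $m$ mistakes on one side of it. Consistent answers make exactly the $m$ nearest mistakes, whose weights sum to the ranking cost. Convexity is precisely the condition under which the nearest mistakes are also the lightest. This accounts for both hypotheses of the theorem and shows what remains true when neither holds.
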